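# The Price of Hidden Environments: Exact Sample-Complexity Exponents for Disentangling Gaussian Mean Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) model a time series as an invertible mixture of a stationary Markov block and a nonstationary block driven by a hidden chain of environments. They argue that the blocks are identifiable although the shifts are unobserved. We ask how long the series must be.

First, suppose that all transition probabilities are at least $a$ and that one observation reveals the environment with error $\delta$. Then isolating the nonstationary block requires order $\max\{a^2/\delta^2,1/\delta\}$ observations, even if only the mixing function is unknown.

Second, we find the exact exponent for Gaussian mean shifts as the noise vanishes. Take $n+1$ affinely independent environments in dimension $n$, with largest pairwise Kullback–Leibler divergence $K$ and dwell time of order $L\le e^K$. The critical length of a single trajectory is
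$$\max\{e^{2K}/L^2,\ e^{K}\}\cdot e^{o(K)} .$$
The upper bound assumes a full-rank chain, a geometrically mixing stationary block, and a list of at most $\exp(e^{o(K)})$ candidate models containing the truth. With observed environments the critical length is $e^{K+o(K)}$. Hiding the environments therefore squares the sample complexity when shifts are frequent, and leaves the exponent unchanged once $L\ge e^{K/2}$.

## 1. Introduction

Separating what changes from what stays fixed is a standard approach to nonstationary forecasting. Its guarantees come in two types. The first assumes that the environment of each observation is known (Khemakhem et al., 2020; Yao et al., 2022). The second treats the environment as a hidden Markov chain (Hälvä and Hyvärinen, 2020; Song et al., 2023). The UDA framework of Li et al. (2024) is of the second type. It aims both to detect when the distribution shifts and to disentangle the stationary and nonstationary latent variables.

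These guarantees concern the exact distribution of the data, so they cannot show what the missing labels cost. They also conceal a conflict between the two aims. Suppose the nonstationary variable forms one tight cluster per environment. Reflect each cluster about its center whenever a stationary coordinate is positive. This entangles the blocks, but it alters the distribution only through rare *outliers*, which one environment emits inside another's cluster.

With labels, every outlier can be recognized. Without labels, an outlier looks like a genuine one-step visit to the other environment. If outliers have probability $p$ and such visits have probability $L^{-2}$, detecting the reflection should take about $(L^{-2}+p)/p^2$ observations.

We prove that this count gives the right exponent for Gaussian mean shifts. The lower bound holds around every model with positive transition probabilities. The upper bound rests on a stability theorem that covers competitors with arbitrary mixing, emissions and stationary dynamics. Under the conditions of Theorem 3.6, the two bounds also give the fraction of the nonstationary block that can be recovered from shorter series.

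## 2. Problem Setup

### 2.1 Data Generation Process

We use the lag-one process of Li et al., writing $s_t\in\mathbb R^{n_s}$ for their $\mathbf z^s_t$ and $u_t\in\mathbb R^n$ for their $\mathbf z_t^e$, with $n_s,n\ge1$. The observation is
$$x_t=g(s_t,u_t),$$
where $g$ is a bimeasurable bijection onto the observation space. The latent processes are as follows.

- The block $(s_t)$ is a stationary Markov chain with positive transition density $k$ and stationary density $\varrho$. It is independent of $(e_t,u_t)$.
- The environment $(e_t)$ is a stationary Markov chain on $E\ge2$ states, with matrix $A$, stationary law $\pi$, and $a=\min_{ij}A_{ij}>0$.
- Given the environments, the $u_t$ are independent with densities $\mu_{e_t}$. Each $\mu_i$ is a product of smooth positive univariate densities.

Put $\bar\mu=\frac1E\sum_i\mu_i$ and $q_i(u)=P(e_t=i\mid u_t=u)$, and let $c(u)$ be an index maximizing $q_i(u)$. The *detection error* is $\delta=P(c(u_t)\ne e_t)$.

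A *remixing* of a model keeps its latent law and replaces $g$ by $g\circ H$, where $H$ is a $C^\infty$ diffeomorphism.

### 2.2 Measuring Block-wise Identification

A *learner* knows a finite list of models that contains the truth. It observes $x_{1:T}$ and outputs a measurable feature map $\Phi$. We evaluate $\Phi$ on a fresh draw $(x,s,u,e)$. For a vector-valued target $w=w(u,e)$, define
$$\mathrm{Ex}(\Phi)=\mathbb E\big|\mathbb E[w\mid\Phi(x),e]\big|^2,$$
$$\mathrm{leak}(\Phi)=\mathrm{TV}\big(\mathrm{Law}(\Phi(x),e,s),\ \mathrm{Law}(\Phi(x),e)\otimes\mathrm{Law}(s)\big).$$

The first quantity measures how much of the target the features explain. The second measures their dependence on the stationary block. If $\Phi(x)$ is an invertible function of $u$, as block-wise identification requires, then $\mathrm{Ex}=\mathbb E|w|^2$ and $\mathrm{leak}=0$. Both quantities are invariant under invertible transformations of the features. We write $\mathbb E\,\mathrm{Ex}$ and $\mathbb E\,\mathrm{leak}$ for their averages over the training data.

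## 3. Limits of Identification

We first turn approximate symmetries of the environments into lower bounds. We then show how accurately the distribution determines $q$. Combining the two gives the exact exponent.

### 3.1 Lower Bounds under Hidden Environments

Let $\gamma_*\mu$ denote the density of $\gamma(u)$ when $u\sim\mu$, and set
$$\Lambda=\min\{\sqrt T/a,\ T\}.$$
If the environments are observed, every statement of this subsection holds with $\Lambda=T$.

**Lemma 3.1 (Indistinguishability).** *Let $\gamma_s$ be bijections of $\mathbb R^n$, depending measurably on $s$, such that*
$$|(\gamma_s)_*\mu_i-\mu_i|\le\tau\bar\mu\quad\text{a.e., for all } s,i.\tag{1}$$
*Then the laws of $(s_t,u_t)_{t\le T}$ and $(s_t,\gamma_{s_t}u_t)_{t\le T}$ are within $\tau\Lambda$ in total variation.*

A *$\tau$-symmetry*, for $\tau>0$, is an involution $\gamma$ that satisfies (1) and is smooth with positive Jacobian on an open set of full measure.

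**Theorem 3.2 (Lower bound for every learner).** *Let $\gamma$ be a $\tau$-symmetry of a model, and let $N,T\ge1$. There is a list of $2^N$ remixings with the following property. For every learner and every target with $|w|\le1$, some member of the list satisfies*
$$\mathbb E\,\mathrm{Ex}\le\mathbb E|\bar w|^2+2\,\mathbb E\,\mathrm{leak}+\frac2N+22\,\tau\Lambda,$$
*where $\bar w(u,e)=\frac12\big(w(u,e)+w(\gamma u,e)\big)$.*

**Proof Sketch.** For the lemma, perturb the even times while revealing the environments at odd times, and then exchange the roles. For the theorem, apply $\gamma$ on a random subset of $N$ slabs of the stationary space. Features independent of $s$ cannot tell whether $\gamma$ was applied. See Appendices B.1 and B.2.

**Corollary 3.3 (Easy detection forces hard disentanglement).** *Take any model, and let $w=\pm1$ indicate whether the first coordinate of $u$ exceeds its median in environment $e$. There is a list of $2^N$ remixings such that, for every learner, some member satisfies*
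$$\mathbb E\,\mathrm{Ex}\le2\,\mathbb E\,\mathrm{leak}+2/N+C\sqrt{\delta\Lambda},$$
*where $C$ depends only on $\min_i\pi_i$.*

Isolating even this one bit therefore requires $T\gtrsim\max\{a^2/\delta^2,1/\delta\}$. For fixed $A$, the power $\delta^{-2}$ cannot be raised in general (Appendix D.3).

The next example shows that the obstruction also occurs with well-behaved mixing and a fixed noise level.

**Proposition 3.4 (An explicit entangled model).** *Let $n$ be even, $R\ge1$, and $\mu_j=N(m_j,I)$ with $\Delta=\min_{i\ne j}|m_i-m_j|>4R$. There is a remixing such that:*

- *$H$ and $H^{-1}$ are $O((R+E)\sqrt n)$-Lipschitz and fix $s$.*
- *$H$ is the identity when the first stationary coordinate satisfies $s^{(1)}\ge2$.*
- *When $s^{(1)}\le1$, $H$ sends $u$ to $2m_e-u$ with probability at least $1-R^{-2}-E\exp(-R^2/2)$.*
- *The two laws of $x_{1:T}$ are within $\Lambda E\exp(-\Delta^2/2+2R\Delta)$ in total variation.*

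For example, draw $E=n+1$ means independently from $N(0,I)$, let $a\ge n^{-2}$, and take $R=\log n$. With high probability $\Delta^2=(2+o(1))n$. For every fixed $\epsilon>0$, the two models are then asymptotically indistinguishable from $\exp((2-\epsilon)n)$ unlabelled observations.

### 3.2 Stable Identification of the Environment Posterior

Fix a positive stochastic matrix $A_0$ with stationary law $\pi$, and let
$$A=(1-\eta)I+\eta A_0 .\tag{2}$$
The dwell time is of order $L=1/\eta$. Let $\omega$ be the largest number such that the pairs $\{i,j\}$ with $\int\min(\mu_i,\mu_j)\ge\omega$ connect all environments. Write $d_H(p,\hat p)=\|\sqrt p-\sqrt{\hat p}\|_2$.

**Theorem 3.5 (Stability of the posterior).** *Consider a sequence of models satisfying (2), with $k$ and $A_0$ fixed and with arbitrary mixing and emissions. Fix $J\ge1$. Let $P$ be the law of the window $x_{-J:J}$, where the law of $e_{-J}$ tends to $\pi$. Let $\hat P$ be the window law of any other model with $E$ environments and any initial environment law. Assume:*

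- *B1 (**Detectable shifts**): $\delta\to0$.*
- *B2 (**Informative context**): either $\eta=J=1$ and $A_0$ is invertible, or $\eta\to0$ and $\delta^{J/2}=O(\eta)$.*
- *B3 (**Close fit**): $d_H(P,\hat P)\le h$, where $0<h=o(\omega)$.*

*Let $q$ and $\hat q$ be the two models' posteriors for the environment at time $0$ given $x_0$. After one relabelling of the competitor's environments,*
$$|\hat q_i-q_i|=O_P\big(h\sqrt{q_i}+h\eta+h^2\big)\quad\text{for every } i.\tag{3}$$

**Proof Sketch.** Ambiguous observations show that the competitor cannot store the environment in its stationary block. Simultaneous diagonalization then aligns the two models up to errors of order $h$. The off-diagonal errors enter $\hat q_i$ only through their products. See Appendix C.

### 3.3 The Exact Exponent

Let $\mu_j=N(m_j,\sigma^2I)$ with fixed distinct means, and let $\sigma\to0$. Use the chain (2), with
$$T=\lceil\exp(\lambda/\sigma^2)\rceil,\qquad\eta=\exp(-\ell/\sigma^2),\qquad\lambda>0,\ \ell\ge0.$$
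The target is $w=(u-m_e)/(\sigma\sqrt n)$, so $\mathrm{Ex}$ is the explained fraction of the within-environment variance. Put $D_{ij}=\frac12|m_i-m_j|^2$ and
$$V_j(r)=\mathrm{span}\{m_i-m_j:D_{ij}<r\},\qquad S(r)=\frac1n\sum_j\pi_j\dim V_j(r).$$

**Theorem 3.6 (Recoverable fraction of the nonstationary block).** *Let*
$$r=\min\{\lambda/2+\ell,\ \lambda\},$$
*and suppose that $r$ is not one of the $D_{ij}$.*

*(i) There are lists of $2^{\lceil1/\sigma\rceil}$ remixings with the following property. If a learner has $\mathbb E\,\mathrm{leak}\to0$ uniformly over the list, then $\mathbb E\,\mathrm{Ex}\le S(r)+o(1)$ for some member.*

*(ii) Assume further:*

- *C1 (**Mixing**): $\int\varrho(s)\|k^j(\cdot\mid s)-\varrho\|_1\,ds$ decays geometrically in $j$.*
- *C2 (**Full rank and repeated shifts**): $A_0$ is invertible and $\ell<\lambda$.*
- *C3 (**Connectivity**): the pairs with $D_{ij}<2\lambda$ connect all environments.*

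*Let $\mathcal H$ be any list of models with $E$ environments and $\log|\mathcal H|\le\exp(o(\sigma^{-2}))$. Then the learner of Section 4 has $\mathbb E\,\mathrm{leak}\to0$ and $\mathbb E\,\mathrm{Ex}\ge S(r)-o(1)$, uniformly over the members with the latent law above.*

*With observed environments, both parts hold with $r=\lambda$.*

**Proof Sketch.** In environment $j$, the posterior $q_i$ is about $\exp(-D_{ij}/\sigma^2)$, and its logarithm reveals the coordinate along $m_i-m_j$. Theorem 3.5 recovers this logarithm when $D_{ij}<r$. Reflecting each cluster in the remaining directions gives a symmetry to which Theorem 3.2 applies. See Appendix D.

**Corollary 3.7 (Critical length).** *Let $E=n+1$, let the means be affinely independent, and put $D=\max D_{ij}$. Assume C1, invertibility of $A_0$, and $\ell\le D$. In the sense of Theorem 3.6, full recovery is possible for $\lambda>\lambda_*$ and impossible for $\lambda<\lambda_*$, where*
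$$\lambda_*=\max\{2D-2\ell,\ D\}.$$
*With observed environments, $\lambda_*=D$.*

*Proof.* We have $S(r)=1$ exactly when $r>D$, which means $\lambda>\lambda_*$. In that case C2 and C3 hold. If $\lambda<\lambda_*$, increase $\lambda$ slightly so that $r$ avoids the $D_{ij}$, and apply part (i). ∎

Setting $K=D/\sigma^2$ gives the formula in the abstract.

### 3.4 Comparison with Existing Results

| Work | Hidden environments | Quantitative conclusion |
|---|---|---|
| Song et al. (2023); Li et al. (2024) | Yes | None; exact distributions |
| Lyu and Fu (2022); Jiang (2026) | No | Rates with problem-dependent constants |
| Nielsen et al. (2025, 2026) | No | Instability and stability of classifier logits |
| This paper | Yes | General lower bound; exact Gaussian exponent |

The closest results are those of Nielsen et al. They show that confident classifiers can be close in KL divergence while having dissimilar representations. They also show that, if all class probabilities exceed $\tau$, KL controls the squared logit distance with a factor $1/\tau$, up to logarithms. This is the mechanism behind the labelled exponent, which we include as a benchmark.

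What is new here is the hidden case: the exponent $2D-2\ell$, its transition at $\ell=D/2$, the profile $S(r)$, and stability in the presence of an unknown Markov block.

### 3.5 Discussion of Assumptions

**The assumptions of Li et al.** Their A1–A6 concern only the latent law, which remixing preserves. Imposing them therefore does not exclude our alternatives.

The family in Corollary 3.7 satisfies their A2, read with derivatives in $u_t$ and $u_{t-2}$. The mixed Hessian is $\sigma^{-4}\mathrm{Cov}(m_{e_t},m_{e_{t-2}}\mid u_{t-2:t})$, which is invertible whenever $A$ is.

We do not use their A3. Read literally it cannot hold, because Lyapunov's convexity theorem gives a set of $u$-values with probability $1/2$ under both conditional laws.

**Candidate lists.** Restricting to a list strengthens the lower bounds, since the learner knows the entire latent law. The upper bound allows much longer lists, with unrelated emissions and dynamics. It is a statistical guarantee, and we make no claim of computational efficiency.

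**Connectivity and repeated shifts.** We prove no matching upper bound when C2 or C3 fails.

**The target.** The bounds concern variation within environments. When shifts are large, detecting the environment already explains most of the variance of $u$. A high correlation with $u$ is therefore compatible with complete entanglement within each environment.

## 4. A Learner Attaining the Exponent

Take $J=1$ if $\ell=0$. Otherwise, fix an integer $J>8\ell/\min_{i\ne j}D_{ij}$.

1. **Windows.** Extract $M=\lfloor T/\lceil\log^2T\rceil\rfloor$ windows of length $2J+1$, with starting times $\lceil\log^2T\rceil$ apart.

2. **Fit.** Pair each candidate with every initial environment law whose entries are positive multiples of $1/M$. Call the enlarged list $\mathcal H'$. Select the member that maximizes the product of the window likelihoods, and let $\hat q$ be its posterior.

3. **Features.** Put $h^2=6\log|\mathcal H'|/M$ and $\log\tau=\lceil\log((h\eta+h^2)\log T)\rceil$. Let $\Phi_i(x)$ be the integer nearest to $\log\max\{\hat q_i(x),\tau\}$.

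We fit the initial law because the occupation frequencies of a slowly switching chain fluctuate by much more than $T^{-1/2}$.

## 5. Conclusion

In the UDA model, shifts that are easy to detect make the nonstationary block expensive to isolate. For Gaussian mean shifts, under the conditions of Corollary 3.7, the cost is determined by a competition between outliers and genuine short visits. Hiding the environments doubles the exponent when shifts are frequent, and this penalty disappears at dwell time $e^{K/2}$.

## Impact Statement

This work is theoretical. It indicates that a good fit and accurate shift detection should not be taken as evidence that latent variables have been disentangled.

## A. Related Works

**Hidden regimes.** Allman et al. (2009) identify hidden Markov models through conditional independence. Hu and Shum (2012) and Balsells-Rodas et al. (2026) allow direct dependence between observations. Abraham et al. (2021) quantify the difficulty of learning hidden Markov parameters near the independent case. Our difficulty arises for well-separated regimes and concerns the representation. The diagonalization in Appendix C follows the classical method of Jennrich, as used by Anandkumar et al. (2012).

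**Identifiability of latent variables.** Measure-preserving twists as obstructions to nonlinear ICA go back to Hyvärinen and Pajunen (1999). Proposition 3.4 localizes their idea to individual environments. Lyu and Fu (2022) and Jiang (2026) study finite samples with observed auxiliary variables. Jiang reports a rate that improves with the divergence between environments, up to problem-dependent constants. In our regime the total dependence on that divergence is increasing and exponential.

## B. Proofs of the Lower Bounds

Since the learner may be told $g$, we take $g$ to be the identity.

### B.1 Proof of Lemma 3.1

Condition on $s_{1:T}$. Each emission law changes by at most $\tau/2$ in total variation. Coupling gives the bound $\tau T$, even with observed environments.

For the other bound, first apply the maps only at even times, and reveal the environments at odd times. Revealing them cannot decrease total variation. Given these environments, the observations are independent, and those at odd times have unchanged laws.

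At an even time with neighboring environments $i$ and $l$, the density changes from $\sum_jv_j\mu_j$ to $\sum_jv_j(\gamma_{s_t})_*\mu_j$, where
$$v_j=A_{ij}A_{jl}/(A^2)_{il}\ge a^2.$$
The weights are also at least $a^2$ at the ends of the trajectory, because $\pi_j\ge a$. The $\chi^2$ divergence at one time is therefore at most
$$\int\frac{\tau^2\bar\mu^2}{a^2E\bar\mu}\le\frac{\tau^2}{2a^2}.$$

KL is bounded by $\chi^2$ and is additive, so Pinsker's inequality gives total variation at most $\tau\sqrt T/(2a)$. Now apply the maps at odd times as well, revealing the even environments instead. The same bound holds, and the triangle inequality finishes the proof. ∎

### B.2 Proof of Theorem 3.2

**The list.** Split the stationary space into $N$ equiprobable slabs according to $s^{(1)}$, and let $\iota(s)$ be the slab index. For $\kappa\in\{0,1\}^N$, put
$$f_\kappa(s,u)=(s,\gamma^{\kappa_{\iota(s)}}u).$$
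We replace $f_\kappa$ by a diffeomorphism $H_\kappa$ that agrees with it outside a set of probability $\tau/T$.

The map $f_\kappa$ is injective, and it is smooth with positive Jacobian on an open set of full measure. By Vitali's covering theorem, this set contains finitely many disjoint closed balls of total probability at least $1-\tau/T$.

We use the disc theorem (Palais, 1960; Hirsch, 1976, Chapter 8). It states that two orientation-preserving smooth embeddings of a closed $d$-ball in a connected oriented $d$-manifold without boundary differ by a compactly supported diffeomorphism.

Suppose a diffeomorphism already agrees with $f_\kappa$ on the first few balls. The complement of their images is connected, since $n_s+n\ge2$. Apply the disc theorem inside that complement to correct the next ball. Induction produces $H_\kappa$.

By Lemma 3.1, the training law under $H_\kappa$ is within $\tau\Lambda+\tau$ of the original one.

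**A fixed feature map.** Under the original model, put $Y=(\Phi(s,u),e)$ and $w_\kappa=w(\gamma^{\kappa_{\iota(s)}}u,e)$. Let $\mathrm{leak}_0$ be the leak in this model.

Under $H_\kappa$, consider the tuple consisting of the observation, $s$, $e$ and the target. By (1) and the involution property, its law is within $\tau/2+\tau/T\le2\tau$ of the original law of $((s,u),s,e,w_\kappa)$. Moreover,
$$\mathbb E|\mathbb E[w\mid Y]|^2=\sup_{|\psi|\le1}\mathbb E\big[2\langle w,\psi(Y)\rangle-|\psi(Y)|^2\big],$$
and the integrand lies in $[-3,1]$. Hence
$$\mathrm{Ex}_\kappa\le\mathbb E|\mathbb E[w_\kappa\mid Y]|^2+8\tau,\qquad\mathrm{leak}_\kappa\ge\mathrm{leak}_0-4\tau.$$

Let $(s',u')$ be a conditionally independent copy of $(s,u)$ given $Y$. Then $\mathbb E|\mathbb E[w_\kappa\mid Y]|^2=\mathbb E\langle w_\kappa,w'_\kappa\rangle$. Average this inner product over $\kappa$. If $\iota(s)\ne\iota(s')$, the average is $\langle\bar w(u,e),\bar w(u',e)\rangle$. Otherwise it differs from that value by at most $2$. Also,
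$$P(\iota(s)=\iota(s'))\le\mathbb E\max_jP(\iota(s)=j\mid Y)\le1/N+\mathrm{leak}_0.$$
It follows that, for every $\Phi$,
$$2^{-N}\sum_\kappa(\mathrm{Ex}_\kappa-2\,\mathrm{leak}_\kappa)\le\mathbb E|\bar w|^2+2/N+16\tau.$$

**A learned feature map.** Integrate this inequality over the original training law. Each summand lies in $[-2,1]$, so changing to the training law of $H_\kappa$ costs at most $3(\tau\Lambda+\tau)$. Since $\Lambda\ge1$, the total error is at most $22\tau\Lambda$. Some $\kappa$ does no better than the average. ∎

### B.3 Proof of Corollary 3.3

Let $\tau=\sqrt{\delta/\Lambda}\le1$, and define the disjoint open sets
$$C_j=\{u:\mu_i(u)<\tau\mu_j(u)/E\text{ for all } i\ne j\}.$$
For $i\ne j$ we have $\delta\ge(\min_l\pi_l)\int\min(\mu_i,\mu_j)$. Therefore
$$\mu_j(C_j^c)\le\frac E\tau\sum_{i\ne j}\int\min(\mu_i,\mu_j)\le\frac{E^2\delta}{\tau\min_l\pi_l}.$$

The coordinatewise distribution functions of $\mu_j$ map it diffeomorphically to Lebesgue measure on $(0,1)^n$. The parts of $C_j$ above and below the median each have mass at least $\frac12-\mu_j(C_j^c)$. In their images, choose equally many disjoint congruent cubes, covering this much mass up to an arbitrarily small loss. Let $\gamma$ exchange paired cubes by translation in these coordinates and fix everything else.

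On $C_j$, the map $\gamma$ preserves $\mu_j$. For $i\ne j$, both $\mu_i$ and $\gamma_*\mu_i$ are at most $\tau\mu_j/E\le\tau\bar\mu$ there. Thus $\gamma$ is a $\tau$-symmetry.

On the exchanged cubes of $C_e$ we have $\bar w=0$, so $\mathbb E\bar w^2=O(\delta/\tau)$. Theorem 3.2 and $E\le1/\min_l\pi_l$ give the claim. ∎

### B.4 Proof of Proposition 3.4

Identify $\mathbb R^n$ with $\mathbb C^{n/2}$, and let $v_{ij}$ be the unit vector along $m_i-m_j$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$\chi_j(\xi)=\chi\Big(\frac{|\xi|}{R\sqrt n}\Big)\prod_{i\ne j}\chi\Big(\frac{|\langle\xi,v_{ij}\rangle_{\mathbb C}|}R\Big).$$
The sets $m_j+\operatorname{supp}\chi_j$ are disjoint because $\Delta>4R$. On the $j$-th set, define
$$H(s,m_j+\xi)=\big(s,\ m_j+\exp\{\mathrm i\pi\chi(s^{(1)})\chi_j(\xi)\}\,\xi\big),$$
and let $H$ be the identity elsewhere.

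The rotation angle is constant on each circle $\{\zeta\xi:|\zeta|=1\}$. Hence the map preserves $|\xi|$ and Lebesgue measure, and negating the angle gives its inverse. The angle has gradient $O(1+E/R)$, and $|\xi|\le2R\sqrt n$ on its support. This proves the Lipschitz bound.

Markov's inequality and the $\chi^2_2$ tail give $P(\chi_e(u-m_e)\ne1)\le R^{-2}+E\exp(-R^2/2)$.

On the $j$-th set, $\mu_j$ is preserved and $\mu_i/\mu_j\le\exp(-\Delta^2/2+2R\Delta)$ for $i\ne j$. Thus (1) holds with $\tau=E\exp(-\Delta^2/2+2R\Delta)$, and Lemma 3.1 applies. ∎

## C. Proof of Theorem 3.5

Since $h\to0$, statements in probability about the window are the same under $P$ and $\hat P$. Let $h(x_0)$ be the Hellinger distance between the two conditional window laws given $x_0$. The triangle inequality gives
$$\mathbb E\,h(x_0)^2\le4h^2,\qquad\hat{\mathbb E}\,h(x_0)^2\le4h^2.\tag{4}$$
We use $\|p-\hat p\|_1\le2d_H$. For bounded $f$, we also use
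$$\Big|\int f(\hat p-p)\Big|\le2d_H\Big(\int f^2p\Big)^{1/2}+d_H^2\|f\|_\infty,\tag{5}$$
which follows from $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$.

Write $c_t=c(u_t)$, and let $\mathbf b_i$ be the standard basis of $\mathbb R^E$. By B1, $P(c_t\ne e_t)\to0$ and $q-\mathbf b_{c_0}\to0$ in probability.

**Step 1: Unbiased context features.** Let $c_-$ and $c_+$ be the most frequent values of $c_t$ before and after time $0$ in the window, with a fixed rule for ties. Put $B^\pm_{ij}=P(c_\pm=j\mid e_0=i)$.

In the first case of B2, $B^+$ tends to $A_0$ and $B^-$ tends to its time reversal. In the second case, $c_\pm\ne e_0$ requires either a shift or at least $J/2$ classification errors, so $B^\pm=I+O(\eta)$. In both cases the inverses are bounded.

Let $\alpha^\top$ be row $c_-$ of $(B^-)^{-1}$, and let $\beta^\top$ be row $c_+$ of $(B^+)^{-1}$. These vectors are bounded, and their entries sum to one. They satisfy
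$$\mathbb E[\alpha\mid e_0=j]=\mathbf b_j,\qquad\mathbb E[\alpha_i^2\mid e_0=j]=O(\eta)\quad(i\ne j),$$
and likewise for $\beta$. Given $e_0$, the variables $\alpha$, $\beta$ and $x_0$ are independent. Therefore
$$\mathbb E[\alpha\beta^\top\mid x_0]=\operatorname{diag}q,\qquad\mathbb E[\alpha_i^2\beta_i^2\mid x_0]=O(q_i+\eta^2).\tag{6}$$

**Step 2: The competitor's stationary block does not contain the environment.** Let $y_t$ be that block, regarded as a function of $x_t$, and let $\hat k$ be its kernel. Let $G_l(s)$ be the law under $P$ of $y_1$ given $s_0=s$ and $e_1=l$. Put $F_i=\sum_lA_{il}G_l$. As signed measures,
$$\mathbb E[\alpha_i1\{y_1\in\cdot\}\mid x_0]=q_iF_i(s_0),$$
$$\hat{\mathbb E}[\alpha_i1\{y_1\in\cdot\}\mid x_0]=\hat{\mathbb E}[\alpha_i\mid x_0]\,\hat k(\cdot\mid y_0).$$
Compare these measures, and also their total masses, using (4). In total variation norm this gives
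$$\mathbb E\big[q_i\|F_i(s_0)-\hat k(\cdot\mid y_0)\|\big]=O(h).\tag{7}$$

Since $q$ is independent of $s_0$, we obtain
$$\mathbb E\min(q_i,q_j)\cdot\mathbb E\|F_i(s_0)-F_j(s_0)\|=O(h).$$
On each edge of the graph defining $\omega$, the first factor is at least a constant times $\omega$. By B3, $\mathbb E\|F_i-F_j\|\to0$ for all $i,j$. Summing (7) over the environments then gives $\mathbb E\|F_i(s_0)-\hat k(\cdot\mid y_0)\|\to0$ for each $i$. The matrix $A^{-1}$ is bounded and has row sums one, so
$$\mathbb E\|G_l(s_0)-\hat k(\cdot\mid y_0)\|\to0.\tag{8}$$

Let $\nu_l=\mathbb E\,G_l(s_0)$. This is the law of $y_t$ given $e_t=l$, at every time $t$. By (8), $\|\nu_l-\nu_1\|\to0$. Applying (8) again, the law of $(y_0,y_1)$ given any value of $(e_0,e_1)$ is within $o(1)$ of $\nu_1(dy_0)\hat k(dy_1\mid y_0)$.

Replace $e_t$ by $c_t$, and then $P$ by $\hat P$. We get
$$\hat P(c_0=i,c_1=l\mid y_0,y_1)\to Q_{il}\quad\text{in probability}.\tag{9}$$
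Here $Q=\operatorname{diag}(\pi)A_0$ or $Q=\operatorname{diag}(\pi)$, according to the case of B2. In both cases $Q$ is invertible and $Q_{11}>0$.

**Step 3: Diagonalization for fixed $y_0$.** Let $\mathsf U(y)$ and $\mathsf W(y)$ have as their $j$-th rows the means under $\hat P$ of $\alpha$ and $\beta$, given $y_0=y$ and $\hat e_0=j$. These matrices are bounded and have row sums one. The competitor's Markov property gives
$$\hat{\mathbb E}[\alpha\beta^\top\mid x_0]=\mathsf U(y_0)^\top\operatorname{diag}(\hat q)\,\mathsf W(y_0).\tag{10}$$
By (4) and (6), this matrix differs from $\operatorname{diag}q$ by $O(h)$ in $L^1(\hat P)$.

Multiply the difference by $1\{c_0=i\}$ and condition on $y_0$. By (9), the diagonal matrices $\hat{\mathbb E}[\operatorname{diag}(q)1\{c_0=i\}\mid y_0]$ tend to $\pi_i\mathbf b_i\mathbf b_i^\top$. Taking linear combinations with coefficients bounded in probability yields
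$$\mathbf b_i\mathbf b_i^\top=\mathsf U^\top\Sigma_i\mathsf W+O_P(h),$$
where each $\Sigma_i(y_0)$ is diagonal and bounded in probability.

Put $\Sigma=\sum_i\Sigma_i$. Then $I=\mathsf U^\top\Sigma\mathsf W+O_P(h)$, so all three factors have inverses bounded in probability. Eliminating $\mathsf U$ gives
$$\mathsf W\mathbf b_i\mathbf b_i^\top=\Sigma^{-1}\Sigma_i\mathsf W+O_P(h).$$
Row $j$ reads $\mathsf W_{ji}\mathbf b_i^\top=\zeta\,\mathsf W_{j\cdot}+O_P(h)$ for a scalar $\zeta$. Choose $i$ with $\mathsf W_{ji}\ge1/E$. Summing the entries gives $\zeta=\mathsf W_{ji}+O_P(h)$, and hence $\mathsf W_{j\cdot}=\mathbf b_i^\top+O_P(h)$.

Since $\mathsf W^{-1}$ is bounded in probability, different rows select different indices with probability tending to one. Thus $\mathsf W=\Pi(y_0)+O_P(h)$ for a permutation matrix $\Pi(y_0)$. It follows that $\mathsf U=\Sigma^{-1}\Pi+O_P(h)$, and the row sums force $\Sigma^{-1}=I+O_P(h)$. Consequently
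$$\mathsf U=\Pi(y_0)+O_P(h),\qquad\mathsf W=\Pi(y_0)+O_P(h).\tag{11}$$

**Step 4: The permutation is constant.** Equations (6), (10) and (11) give $\mathbf b_{c_t}=\Pi(y_t)^\top\hat q(x_t)+o_P(1)$ for $t=0$. This also holds for $t=1$ with the same functions, because the laws of $x_0$ and $x_1$ differ by $o(1)$.

Under $\hat P$, the pair $(\hat q(x_0),\hat q(x_1))$ is independent of $(y_0,y_1)$. Put $\hat Q=\hat{\mathbb E}[\hat q(x_0)\hat q(x_1)^\top]$. Then (9) gives
$$\Pi(y_0)^\top\hat Q\,\Pi(y_1)\to Q\quad\text{in probability}.\tag{12}$$

This remains true under $P$ conditioned on $e_0=e_1=1$. The conditional law of $(x_0,x_1)$ has density $k(s_1\mid s_0)/\varrho(s_1)$ with respect to the product of its marginals. This density is positive, and its distribution is fixed along the sequence. So (12) also holds under the product law.

By Fubini's theorem, (12) holds for a deterministic choice of $y_0$ with $y_1\sim\nu_1$. The columns of $Q$ are distinct, so at most one permutation $\Pi(y_1)$ brings the left side close to $Q$. Hence $\Pi$ is constant with probability tending to one under $\nu_1$, and therefore under every $\nu_l$. Relabel so that this constant is $I$.

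**Step 5: Small posterior probabilities.** By (10) and (11),
$$\hat{\mathbb E}[\alpha_i\beta_i\mid x_0]=\sum_j\hat q_j\mathsf U_{ji}\mathsf W_{ji}=\hat q_i(1+O_P(h))+O_P(h^2).$$
By (4), (5) and (6), the left side equals $q_i+O_P(h\sqrt{q_i+\eta^2}+h^2)$. Solving for $\hat q_i$ and using $q_i\le\sqrt{q_i}$ proves (3). ∎

## D. Proof of Theorem 3.6

### D.1 Lower Bound

Let $R=\sigma^{-1/2}$, and divide $(0,R)$ into finitely many intervals of length at most $\sigma$. Define an involution $\phi$ that exchanges each open interval $I$ with $-I$ by the increasing map preserving standard Gaussian measure. Let it fix the endpoints. Then $|\phi(\xi)+\xi|\le\sigma$ almost everywhere on $(-R,R)$.

For each $j$, choose orthonormal coordinates adapted to $V_j(r)\oplus V_j(r)^\perp$, and put $C_j=m_j+\sigma(-R,R)^n$. These boxes are disjoint for small $\sigma$. On $C_j$, let $\gamma$ apply $\phi$ to each coordinate of $(u-m_j)/\sigma$ in $V_j(r)^\perp$. Let $\gamma$ be the identity elsewhere.

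If $D_{ij}<r$, the moved coordinates are independent standard Gaussians under $\mu_i$, so $\gamma$ preserves $\mu_i$ on $C_j$. If $D_{ij}>r$, both $\mu_i$ and $\gamma_*\mu_i$ are at most $\exp(-(D_{ij}-o(1))/\sigma^2)\mu_j$ there. Thus $\gamma$ is a $\tau$-symmetry with $\tau=\exp(-r'/\sigma^2)$ for some fixed $r'>r$.

We have $a\ge\eta\min_{ij}(A_0)_{ij}$, so $\Lambda=O(\exp(r/\sigma^2))$ and $\tau\Lambda\to0$. The same holds with observed environments and $r=\lambda$.

Let $w^b$ be the radial projection of $w$ onto the ball of radius $b$, and let $\mathrm{pr}_j$ be the orthogonal projection onto $V_j(r)$. With probability tending to one, $u\in C_e$ and the symmetrization of $w^b$ equals $\mathrm{pr}_ew^b+O(\sigma)$. Its mean square is therefore at most
$$\mathbb E|\mathrm{pr}_ew|^2+o(1)=S(r)+o(1).$$

Apply Theorem 3.2 to $w^b/b$ with $N=\lceil1/\sigma\rceil$. For some member of the list, the expected value of $\mathrm{Ex}$ for the target $w^b$ is at most $S(r)+o(1)$. Replacing $w^b$ by $w$ changes this by at most $3\|w-w^b\|_2$. That quantity does not depend on $\sigma$ and vanishes as $b\to\infty$. The list does not depend on $b$, so part (i) follows. ∎

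### D.2 Upper Bound

**Fitting the window law.** By C1, we may replace the stationary parts of the $M$ windows by independent copies. The total variation cost is at most $M\exp(-\Omega(\log^2T))=o(1)$.

Let $p_i$ be the window density given starting environment $i$. Given its starting environment $i$ and all earlier windows, each window now has density $p_i$. Let $\pi'$ be the empirical distribution of the starting environments.

Correlations of the chain (2) at lag $j$ are $O(\exp(-\Omega(\eta j)))$. Hence $\mathbb E|\pi'-\pi|^2=O(1/M+1/(T\eta))$, which tends to zero by C2.

Fix a possible positive value of $\pi'$ and a candidate $\hat p\in\mathcal H'$. Put
$$p=\sum_i\pi'_ip_i\in\mathcal H',\qquad z_i=\int p_i\sqrt{\hat p/p}.$$
If some $z_i=0$, then $\hat p$ almost surely has zero likelihood when the frequencies equal $\pi'$. Otherwise, let $W_v$ be the windows and $i_v$ their starting environments. Successive conditioning shows that
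$$Z=\prod_{v=1}^Mz_{i_v}^{-1}\sqrt{\hat p(W_v)/p(W_v)}$$
has mean one. Suppose the frequencies equal $\pi'$ and $\hat p$ has likelihood at least that of $p$. The arithmetic–geometric mean inequality then gives
$$Z\ge\prod_iz_i^{-M\pi'_i}\ge\Big(\sum_i\pi'_iz_i\Big)^{-M}\ge\exp\big(Md_H(p,\hat p)^2/2\big).$$

Apply Markov's inequality and a union bound over at most $|\mathcal H'|^2$ pairs $(\pi',\hat p)$. With probability tending to one, the selected model satisfies
$$d_H(p,\hat p)\le h=\exp\big(-(\lambda+o(1))/(2\sigma^2)\big).$$

**Recovering the posterior.** The Gaussian overlaps are $\int\min(\mu_i,\mu_j)=\exp(-(D_{ij}+o(1))/(4\sigma^2))$. Hence B1 holds, the choice of $J$ gives B2, and C3 gives B3.

Theorem 3.5 applies to every deterministic sequence of such pairs $(p,\hat p)$ with $\pi'\to\pi$. It therefore holds uniformly over training outcomes of probability tending to one, and uniformly over the true mixing.

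The threshold satisfies $h\eta+h^2=o(\tau)$ and $\sigma^2\log\tau\to-r$. Replacing $\pi'$ by $\pi$ multiplies each $q_i$ by $1+o(1)$. Thus (3) gives
$$\log\max(\hat q_i,\tau)-\log\max(q_i,\tau)\to0\quad\text{in probability}.\tag{13}$$

**Recovering the block.** Given $e=j$, write $u=m_j+\sigma\xi$. Then $\log q_j\to0$ in probability, and for $i\ne j$,
$$\log q_i=\log\frac{\pi_i}{\pi_j}-\frac{D_{ij}}{\sigma^2}+\frac{\langle m_i-m_j,\xi\rangle}\sigma+o_P(1).\tag{14}$$

If $D_{ij}>r$, the truncated logarithm equals the integer $\log\tau$ with probability tending to one. If $0<D_{ij}<r$, truncation is inactive with probability tending to one, and (14) is asymptotically uniform modulo one.

In every case, the error in (13) changes the rounding with vanishing probability. So, with probability tending to one, $\Phi(x)$ equals a function of $u$ alone. Since $(u,e)$ is independent of $s$, the leak tends to zero.

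By (14), the pair $(\Phi(x),e)$ determines $\mathrm{pr}_ew$ with error $O_P(\sigma)$. Project this estimate onto the ball of radius $b$, let $\sigma\to0$, and then let $b\to\infty$. Its mean squared error for $w$ tends to $1-S(r)$. Therefore $\mathrm{Ex}\ge S(r)-o(1)$. Both scores are bounded, so the same conclusions hold in expectation.

**Observed environments.** Use single pairs $(x_t,e_t)$ as windows. Inequality (4) becomes $\mathbb E\sum_i(\sqrt{\hat q_i}-\sqrt{q_i})^2\le4h^2$, which gives (3) without the term $h\eta$. Drop this term from the threshold and argue as above with $r=\lambda$. ∎

### D.3 Sharpness of the Power in Corollary 3.3

Take $n=1$ and two environments with a fixed positive, symmetric, invertible transition matrix. Assume C1, and let $\epsilon\to0$ in
$$\mu_\pm=(1-\epsilon)N(\pm1/\epsilon,1)+\epsilon N(\mp(1+1/\epsilon),1).$$
Here $\delta\asymp\omega\asymp\epsilon$.

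The fitting argument in D.2 does not use Gaussian emissions. For a list of bounded size and $T=\lceil\delta^{-2}\log^4(1/\delta)\rceil$, it gives $h=o(\epsilon)$. Theorem 3.5 then gives $|\hat q-q|=o_P(\epsilon)$.

With $\xi=|u|-1/\epsilon$, we have $\min_iq_i=(1+o_P(1))\,\epsilon\exp(\xi-\frac12)$. The feature $1\{\min_i\hat q_i>\epsilon\exp(-\frac12)\}$ therefore equals $1\{\xi>0\}$ with probability tending to one. The medians are $\pm1/\epsilon+o(1)$, so this feature has $\mathrm{Ex}\to1$ and $\mathrm{leak}\to0$ for the target of Corollary 3.3. ∎
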